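# Sharp mean square residual bounds for Tseng type methods on monotone inclusions without zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the modified inertial Tseng type method of Petrot, Khonchaliew and Suwannaprapa when the inclusion $0\in Ax+Bx$ is not assumed to be solvable. Let $\rho$ be the distance from $0$ to the range of $A+B$. Under regularity conditions on the control sequences and a safeguard on the inertia, the root mean square residual is asymptotically at most a constant multiple of $\rho$. We determine the best constant when the contraction is affine or the viscosity weights satisfy Lions' condition. It exceeds one, and it equals $(1+\theta^2)/(1-\theta^2)$ for the plain self-adaptive Tseng method with tolerance $\theta$. We also construct a single variational inequality in $\mathbb R^4$ on which, for every sufficiently small step size and almost every initial point, the residuals of Tseng's method stay away from $\rho$. Thus the Baillon–Bruck–Reich theorem does not extend to this method.

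*2020 Mathematics Subject Classification.* 47H05, 47H09, 47J25, 65K15.

*Key words and phrases.* Inconsistent monotone inclusion, Tseng method, viscosity method, minimal displacement vector, sharp constant.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $A:H\to H$ is monotone and Lipschitz continuous, and $B:H\to2^H$ is maximal monotone. We consider the inclusion

$$0\in Ax+Bx. \tag{1.1}$$

Whether or not it has a solution, the best residual that an algorithm can hope to approach is

$$\rho:=\inf\{\|u\|:u\in Ax+Bx,\ x\in H\}.$$

In 2000, Tseng [17] introduced the forward-backward-forward method for (1.1). Gibali and Thong [6] combined it with a self-adaptive step size and Moudafi's viscosity technique [11], and Kaewyong and Sitthithakerngkiet [7] added inertia.

In 2024, Petrot, Khonchaliew and Suwannaprapa [14] inserted a further averaging term $\beta_nx_n$; their scheme is Algorithm 3.1 below. They proved strong convergence provided that (1.1) has a solution. Their own test problem shows how fragile this hypothesis can be. It is

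$$0\in P_Qx+\partial\|\cdot\|_1(x),\qquad Q=\{q\in\mathbb R^2:5q_1+4q_2\le-9\}.$$

Solvability requires $Q$ to meet the square $[-1,1]^2$, which it does at one corner only. If $-9$ is replaced by any smaller number, there is no solution.

On the other hand, inconsistent problems are well understood for nonexpansive mappings $T$. In 1971, Pazy [13] showed that $-T^nx/n$ converges to the element of least norm in the closure of the range of $I-T$. In 1978, Baillon, Bruck and Reich [2] showed that $T^nx-T^{n+1}x$ converges to the same vector when $T$ is averaged. These theorems underlie infeasibility detection by splitting methods [1, 3]. Park and Ryu [12] obtained rates and treated Halpern's iteration, and inconsistent graph splitting was recently studied in [5]. Tseng's mapping need not be nonexpansive, so this theory does not apply to it. The usual convergence proofs do not apply either, since they measure the distance to a solution.

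In this paper, we determine how much survives without a solution. Let $\theta$ be the tolerance in the step size rule and $\kappa$ the coefficient of the contraction $f$. We assume that the viscosity weights decrease to zero with $1/\alpha_{n+1}-1/\alpha_n\to\gamma<\infty$, that $\{\beta_n\}$ has bounded variation and limit $\beta<1$, and that the inertial displacement is $O(\alpha_n)$. Put

$$\chi:=\frac{2\theta}{1+\beta+(1-\beta)\theta^2},\qquad \bar\kappa:=\frac{\kappa}{1+\gamma},\qquad \Phi:=\frac1{\sqrt{(1-\chi^2)(1-\bar\kappa^2)}}. \tag{1.2}$$

Note that $0<\chi\le2\theta/(1+\theta^2)<1$. We prove three results.

1. The root mean square residual is asymptotically at most a constant multiple of $\rho$. If $f$ is affine or $\gamma=0$, it is asymptotically at most $\Phi\rho$ (Theorem 3.1).
2. The constant $\Phi$ is best possible for all $\theta,\beta,\kappa,\gamma$, already in $\mathbb R^3$ (Theorem 3.2).
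3. Small steps do not remove the gap. On one fixed variational inequality, the residuals of Tseng's method stay away from $\rho$ for every sufficiently small step and almost every initial point (Theorem 4.1).

The upper bound uses the observation of Solodov and Svaiter [16] that a Tseng step is a proximal step with a relative error. In place of a solution, we compare the iterates with an exact proximal orbit whose resolvent parameter is $\lambda/(1-\theta^2)$, where $\lambda$ is the limiting step size. The examples are built by prescribing an operator on a small set and extending it, a device familiar from performance estimation [15].

## 2. Preliminaries

A mapping $\varphi$ is *$\ell$-inverse strongly monotone* ($\ell$-ism), where $\ell>0$, if

$$\langle\varphi x-\varphi x',x-x'\rangle\ge\ell\|\varphi x-\varphi x'\|^2$$

on its domain. It is then monotone and $1/\ell$-Lipschitz. For a sequence $\{a_n\}$ in $H$, we write

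$$[a]_N:=\Big(\frac1N\sum_{n=1}^N\|a_n\|^2\Big)^{1/2}.$$

**Lemma 2.1.** [4] *Let $M$ be maximal monotone, $r>0$, and $Y:=r^{-1}\big(I-(I+rM)^{-1}\big)$. Then $Y$ is $r$-ism, $Yx\in M(x-rYx)$ for all $x$, and $\operatorname{ran}Y=\operatorname{ran}M$. The closure of this range is convex.*

In particular, for $k>0$,

$$\|(I-kY)x-(I-kY)x'\|^2\le\|x-x'\|^2-k(2r-k)\|Yx-Yx'\|^2. \tag{2.1}$$

The next lemma is Kirszbraun's theorem applied to the nonexpansive mapping $I-2\ell\varphi$.

**Lemma 2.2.** [8] *An $\ell$-ism mapping from a subset of $\mathbb R^d$ into $\mathbb R^d$ has an $\ell$-ism extension to $\mathbb R^d$.*

The following form of Xu's lemma is obtained by applying the usual one to $(a_n-b)^+$.

**Lemma 2.3.** [18] *Let real sequences satisfy $a_{n+1}\le(1-t_n)a_n+t_nb_n+c_n$ for large $n$, where $t_n\in[0,1]$, $\sum t_n=\infty$, $c_n\ge0$ and $\sum c_n<\infty$. If $\limsup b_n\le b\in\mathbb R$, then $\limsup a_n\le b$.*

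Finally, for $\theta\in(0,1)$, $D=(1-\theta^2)^{-1}$ and $d,u\in H$, expansion gives

$$\|d-u\|^2-\theta^2\|d\|^2=(1-\theta^2)\big(\|d-Du\|^2-\theta^2D^2\|u\|^2\big). \tag{2.2}$$

## 3. Main results

We recall the method of [14], allowing also $\alpha_n=0$ and $\beta_n=0$.

**Algorithm 3.1.** *Let $\alpha_n,\beta_n,\mu_n\ge0$ and $\delta_n=1-\alpha_n-\beta_n>0$. Given $x_0,x_1\in H$, $\lambda_1>0$ and $\theta\in(0,1)$, compute*

$$\begin{aligned}
z_n&=x_n+\mu_n(x_n-x_{n-1}),\\
w_n&=(I+\lambda_nB)^{-1}(z_n-\lambda_nAz_n),\\
y_n&=w_n-\lambda_n(Aw_n-Az_n),\\
x_{n+1}&=\alpha_nf(x_n)+\beta_nx_n+\delta_ny_n,\\
\lambda_{n+1}&=\min\Big\{\lambda_n,\frac{\theta\|z_n-w_n\|}{\|Az_n-Aw_n\|}\Big\},
\end{aligned}$$

*where $\lambda_{n+1}=\lambda_n$ if $Az_n=Aw_n$.*

The assumptions on the operators are those of [14], without the existence of a solution.

- (A1) $A$ is monotone and $\nu$-Lipschitz.
- (A2) $B$ is maximal monotone.
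- (A3) $f:H\to H$ is $\kappa$-Lipschitz with $\kappa\in[0,1)$.

We use the following control conditions.

- (D1) Either $\alpha_n\equiv0$, or $\{\alpha_n\}$ is positive and nonincreasing, $\alpha_n\to0$, and $\gamma_n:=1/\alpha_{n+1}-1/\alpha_n\to\gamma\in[0,\infty)$.
- (D2) $\sum|\beta_{n+1}-\beta_n|<\infty$ and $\beta:=\lim\beta_n<1$.
- (D3) $\mu_n\|x_n-x_{n-1}\|\le K\alpha_n$ for some constant $K$ and all $n$.

If $\alpha_n\equiv0$, we set $f=0$ and $\kappa=\gamma=0$. Otherwise $1/\alpha_n=O(n)$, so $\sum\alpha_n=\infty$, and $\gamma=0$ is the condition of Lions [10]. Conditions (D1) and (D2) ask for more regularity than [14] does, but they hold for all four parameter choices tested there. Condition (D3) is weaker than condition (C3) of [14].

The operator $M:=A+B$ is maximal monotone. Let $R$ be the closure of its range and $v:=P_R0$, so that $\|v\|=\rho$. The *residual* produced by the algorithm is

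$$u_n:=\frac{z_n-y_n}{\lambda_n}=\frac{z_n-w_n}{\lambda_n}-Az_n+Aw_n\in Mw_n.$$

Thus $\|u_n\|\ge\rho$ for all $n$. With $h_n:=\delta_n\lambda_n$ and $e_n:=z_n-x_n$, we have

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)x_n-h_nu_n+\delta_ne_n. \tag{3.1}$$

In the next three lemmas, (A1)–(A3) and (D1)–(D3) are in force.

**Lemma 3.1.** *The steps $\lambda_n$ decrease to some $\lambda>0$. With $r:=\lambda/(1-\theta^2)$, there are numbers $\tau_n\to\theta r$ such that, for large $n$,*

$$\|z_n-w_n-ru_n\|\le\tau_n\|u_n\|.$$

*Proof.* As in [14], $\{\lambda_n\}$ is nonincreasing and bounded below by $\min\{\lambda_1,\theta/\nu\}$. The step size rule gives

$$\|z_n-w_n-\lambda_nu_n\|\le\theta_n\|z_n-w_n\|,\qquad\theta_n:=\theta\lambda_n/\lambda_{n+1}\to\theta.$$

Once $\theta_n<1$, identity (2.2) turns this into $\|z_n-w_n-r_nu_n\|\le\theta_nr_n\|u_n\|$, where $r_n:=\lambda_n/(1-\theta_n^2)$. Take $\tau_n:=\theta_nr_n+|r_n-r|$. $\square$

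Let $Y$ be the mapping of Lemma 2.1 for this $r$. Define the comparison orbit by $p_1=x_1$ and

$$p_{n+1}=\alpha_nf(p_n)+(1-\alpha_n)p_n-h_nq_n,\qquad q_n:=Yp_n\in R. \tag{3.2}$$

Put $\delta:=1-\beta$ and $k_n:=h_n/(1-\alpha_n)$. Both $h_n$ and $k_n$ tend to $h:=\delta\lambda\in(0,r)$, and $\varepsilon_n:=|h_{n+1}-h_n|$ is summable. In all one-step estimates below, $n$ is so large that $h/2\le h_n\le k_n\le r$.

**Lemma 3.2.** *The orbit (3.2) has the following properties.*

*(i) $\limsup\|q_n\|\le C_0\rho$, where $C_0:=(1+\kappa)(1-\kappa+\gamma)/(1-\kappa)^2$.*

*(ii) If $\alpha_n>0$ and $\gamma=0$, then $\sum_{n\le N}\alpha_n^{-1}\|q_{n+1}-q_n\|^2=o(N)$.*

*(iii) If $f$ is affine, then $\{q_n\}$ converges strongly.*

*(iv) If $f$ is affine or $\gamma=0$, then $\limsup\|q_n\|^2\le\rho^2/(1-\bar\kappa^2)$.*

*Proof.* **Case 1: $\alpha_n\equiv0$.** This case is classical (compare [2]). Applying (2.1) to $p_{n+1},p_n$ with $k=h_n$ gives $\|q_{n+1}\|\le\|q_n\|$. Start a second orbit $\{p_n'\}$ of (3.2), at a large index, from an arbitrary point $p$. By (2.1), $\sum\|q_n-Yp_n'\|^2<\infty$, while $\|Yp'_n\|\le\|Yp\|$. Hence $\lim\|q_n\|\le\inf_p\|Yp\|=\rho$. Since $R$ is convex, $\|q_n-v\|^2\le\|q_n\|^2-\rho^2\to0$. This proves (i), (iii) and (iv).

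**Case 2: $\alpha_n>0$.** Set

$$\xi_n:=\alpha_np_n,\qquad g_n:=\alpha_n\big(p_n-f(p_n)\big),\qquad V_n:=p_{n+1}-p_n=-g_n-h_nq_n.$$

*Proof of (i).* For fixed $p\in H$, the nonexpansiveness of $I-k_nY$ gives

$$\|p_{n+1}-p\|\le\big(1-(1-\kappa)\alpha_n\big)\|p_n-p\|+h_n\|Yp\|+\alpha_n\|f(p)-p\|.$$

Multiply by $\alpha_{n+1}\le\alpha_n$, apply Lemma 2.3 to $\alpha_n\|p_n-p\|$, and take the infimum over $p$. This yields

$$\limsup\|\xi_n\|\le\frac{h\rho}{1-\kappa},\qquad\limsup\|g_n\|\le\Gamma:=\frac{(1+\kappa)h\rho}{1-\kappa}.$$

Subtracting consecutive equations (3.2) and using $\alpha_n-\alpha_{n+1}=\gamma_n\alpha_n\alpha_{n+1}$, we get

$$V_{n+1}=\alpha_{n+1}\big(f(p_{n+1})-f(p_n)\big)+(1-\alpha_{n+1})\big(V_n-k_{n+1}(q_{n+1}-q_n)\big)+E_n, \tag{3.3}$$

where $E_n:=\gamma_n\alpha_{n+1}g_n+(h_n-h_{n+1})q_n$. By (2.1),

$$\|V_{n+1}\|\le\big(1-(1-\kappa)\alpha_{n+1}\big)\|V_n\|+\gamma_n\alpha_{n+1}\|g_n\|+\varepsilon_n\|q_n\|. \tag{3.4}$$

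Since $\|q_n\|\le2(\|V_n\|+\|g_n\|)/h$, for a sufficiently large constant $K_1$ we have

$$\max\{\|V_{n+1}\|,K_1\}\le\big(1+O(\varepsilon_n)\big)\max\{\|V_n\|,K_1\}.$$

So $\{V_n\}$ and $\{q_n\}$ are bounded. Now (3.4) and Lemma 2.3 give

$$\limsup\|V_n\|\le\gamma\Gamma/(1-\kappa), \tag{3.5}$$

and (i) follows from $h_nq_n=-g_n-V_n$.

We record one consequence. If $q=Yp$, monotonicity gives $\langle q_n-q,\xi_n-\alpha_np\rangle\ge0$. Since $\{q_n\}$ and $\{\xi_n\}$ are bounded, passing to the closure yields

$$\liminf\langle q_n-q,\xi_n\rangle\ge0\qquad\text{for every }q\in R. \tag{3.6}$$

*Proof of (ii).* By (3.3), (2.1) and the convexity of $\|\cdot\|^2$, there is $c>0$ with

$$c\|q_{n+1}-q_n\|^2\le\|V_n\|^2-\|V_{n+1}-E_n\|^2\le\|V_n\|^2-\|V_{n+1}\|^2+O(\gamma_n\alpha_n+\varepsilon_n).$$

Divide by $\alpha_n$ and sum by parts. The sum in (ii) is then

$$O\Big(1+\sum_{n\le N}\gamma_n+\alpha_N^{-1}\sum_n\varepsilon_n\Big).$$

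This is $o(N)$, because $\gamma_n\to0$ also implies $\alpha_N^{-1}=o(N)$.

*Proof of (iii).* Let $G$ be the linear part of $I-f$ and $L:=G+\gamma I$. Then $\langle Gx,x\rangle\ge(1-\kappa)\|x\|^2$, so $L^{-1}$ exists and is bounded and coercive. By the Lions–Stampacchia theorem [9], there is $q^*\in R$ with $\langle L^{-1}q^*,q-q^*\rangle\ge0$ for all $q\in R$. Put $\xi^*:=-hL^{-1}q^*$. Then

$$\langle q_n-q^*,\xi^*\rangle\le0. \tag{3.7}$$

The definitions and $g_n=G\xi_n+o(1)$ give

$$\begin{aligned}
\xi_{n+1}-\xi_n&=\alpha_{n+1}(V_n-\gamma_n\xi_n),\\
V_n-\gamma_n\xi_n&=-L(\xi_n-\xi^*)-h(q_n-q^*)+o(1).
\end{aligned} \tag{3.8}$$

By (3.6) and (3.7), $\liminf\langle q_n-q^*,\xi_n-\xi^*\rangle\ge0$. Hence

$$\|\xi_{n+1}-\xi^*\|^2\le\big(1-2(1-\kappa)\alpha_{n+1}\big)\|\xi_n-\xi^*\|^2+o(\alpha_{n+1}),$$

and $\xi_n\to\xi^*$. Using (3.6) and (3.7) again, $\langle q_n-q^*,\xi^*\rangle\to0$. With $V^*:=\gamma\xi^*$, it follows from (3.8) that

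$$V_n-V^*=-h(q_n-q^*)+o(1),\qquad\langle V_n-V^*,V^*\rangle\to0. \tag{3.9}$$

Since $\gamma_ng_n\to GV^*$, equation (3.3) becomes

$$V_{n+1}=V_n-h_{n+1}(q_{n+1}-q_n)-\alpha_{n+1}G(V_n-V^*)+o(\alpha_{n+1})+O(\varepsilon_n).$$

Take squared norms and use (2.1). The cross term $O(\alpha_{n+1}\|q_{n+1}-q_n\|)$ is absorbed by the negative term in (2.1), up to $O(\alpha_{n+1}^2)$. Thus

$$\|V_{n+1}\|^2\le\|V_n\|^2-2\alpha_{n+1}\langle G(V_n-V^*),V_n\rangle+o(\alpha_{n+1})+O(\varepsilon_n).$$

Define $a_n:=\|V_n\|^2-\|V^*\|^2+2\langle G(\xi_n-\xi^*),V^*\rangle$. By (3.9), $a_n=\|V_n-V^*\|^2+o(1)$. By (3.8), $\xi_{n+1}-\xi_n=\alpha_{n+1}(V_n-V^*)+o(\alpha_{n+1})$. Therefore

$$\begin{aligned}
a_{n+1}&\le a_n-2\alpha_{n+1}\langle G(V_n-V^*),V_n-V^*\rangle+o(\alpha_{n+1})+O(\varepsilon_n)\\
&\le\big(1-2(1-\kappa)\alpha_{n+1}\big)a_n+o(\alpha_{n+1})+O(\varepsilon_n).
\end{aligned}$$

Lemma 2.3 gives $V_n\to V^*$, and (3.9) gives $q_n\to q^*$.

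*Proof of (iv).* In both situations $V_n=\gamma\xi_n+o(1)$, by (3.5) or by the proof of (iii). Hence $hq_n=-(1+\gamma)\xi_n+\alpha_nf(p_n)+o(1)$. For $\eta_n:=(1+\gamma)\xi_n/h$, this implies

$$\|q_n+\eta_n\|\le\bar\kappa\|\eta_n\|+o(1).$$

Taking $q=v$ in (3.6) gives $-\langle q_n,\eta_n\rangle\le\rho\|\eta_n\|+o(1)$. Consequently,

$$\|q_n\|^2\le2\rho\|\eta_n\|-(1-\bar\kappa^2)\|\eta_n\|^2+o(1)\le\frac{\rho^2}{1-\bar\kappa^2}+o(1).\qquad\square$$

**Lemma 3.3.** *Let $\Delta_n:=x_n-p_n$ and $\omega_n:=u_n-q_n$. Then $\|\Delta_n\|^2=O(n)$ and $\alpha_n\|\Delta_n\|^2=O(1)$. Moreover, for every $\chi'\in(\chi,1)$,*

$$[\omega]_N^2\le\chi'^2[u]_N^2+o(1). \tag{3.10}$$

*Proof.* We have $u_n\in Mw_n$ and $q_n\in M(p_n-rq_n)$. Monotonicity and Lemma 3.1 give

$$\langle\omega_n,z_n-p_n\rangle\ge\langle\omega_n,z_n-w_n-rq_n\rangle\ge r\|\omega_n\|^2-\tau_n\|\omega_n\|\|u_n\|.$$

Put $X_n:=z_n-p_n-k_n\omega_n$ and $\chi_n:=2\tau_n/(2r-k_n)$. Then $\chi_n\to2\theta r/(2r-h)=\chi$, and

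$$\begin{aligned}
\|X_n\|^2&\le\|z_n-p_n\|^2-k_n(2r-k_n)\|\omega_n\|\big(\|\omega_n\|-\chi_n\|u_n\|\big)\\
&\le\big(\|\Delta_n\|+K\alpha_n\big)^2-\tfrac12k_n(2r-k_n)\big(\|\omega_n\|^2-\chi_n^2\|u_n\|^2\big).
\end{aligned}$$

By (3.1) and (3.2),

$$\Delta_{n+1}=\alpha_n\big(f(x_n)-f(p_n)\big)-\beta_ne_n+(1-\alpha_n)X_n.$$

So (D3) and convexity give $\|\Delta_{n+1}\|^2\le\alpha_n(\kappa\|\Delta_n\|+K)^2+(1-\alpha_n)\|X_n\|^2$. With $c_1:=(1-\kappa^2)/2$, there is a constant $K_2$ such that, for all $a\ge0$,

$$\begin{aligned}
\alpha_n(\kappa a+K)^2+(1-\alpha_n)(a+K\alpha_n)^2&\le(1-2c_1\alpha_n)a^2+4K\alpha_na+2K^2\alpha_n\\
&\le(1-c_1\alpha_n)a^2+K_2\alpha_n.
\end{aligned}$$

Choose $c_2>0$ with $\chi^2/\chi'^2<2c_2/\big(h(2r-h)\big)<1$. For large $n$, these estimates combine to

$$\|\Delta_{n+1}\|^2\le(1-c_1\alpha_n)\|\Delta_n\|^2+K_2\alpha_n-c_2\big(\|\omega_n\|^2-\chi'^2\|u_n\|^2\big). \tag{3.11}$$

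Summing (3.11) and dividing by $N$ proves (3.10).

Since $\|u_n\|\le\|\omega_n\|+\|q_n\|$, the sequence $\{q_n\}$ is bounded, and $\chi'<1$, the last bracket in (3.11) is bounded below. Hence $\|\Delta_{n+1}\|^2\le(1-c_1\alpha_n)\|\Delta_n\|^2+K_3$ for some $K_3$. This gives $\|\Delta_n\|^2=O(n)$. Multiplying by $\alpha_{n+1}\le\alpha_n$ shows that $\alpha_n\|\Delta_n\|^2$ is bounded. $\square$

**Theorem 3.1.** *Let $\{u_n\}$ be the residuals of Algorithm 3.1. Assume (A1)–(A3) and (D1)–(D3). No solution of (1.1) is assumed to exist.*

*(a) We have $\limsup_N[u]_N\le C_0\rho/(1-\chi)$. In particular, $[u]_N\to0$ if and only if $\rho=0$.*

*(b) If $f$ is affine or $\gamma=0$, then*

$$\rho\le\liminf_{n\to\infty}\|u_n\|\le\limsup_{N\to\infty}\Big(\frac1N\sum_{n=1}^N\|u_n\|^2\Big)^{1/2}\le\Phi\rho.$$

*Proof.* (a) By (3.10), $[u]_N\le[q]_N+[\omega]_N\le[q]_N+\chi'[u]_N+o(1)$. Apply Lemma 3.2(i) and let $\chi'\downarrow\chi$. The equivalence follows because $[u]_N\ge\rho$.

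(b) Only the last inequality needs proof. By (a), $[\omega]_N$ is bounded. We claim that

$$\frac1N\sum_{n=1}^N\langle\omega_n,q_n\rangle\to0. \tag{3.12}$$

Lemma 3.3 gives $\alpha_n\|\Delta_n\|\to0$. So (3.1) and (3.2) imply $h_n\omega_n=\Delta_n-\Delta_{n+1}+o(1)$. Since $h_n\to h$, the Cauchy–Schwarz inequality gives

$$\frac1N\sum_{n=1}^N\|h\omega_n-(\Delta_n-\Delta_{n+1})\|\to0. \tag{3.13}$$

**Case 1: $f$ is affine.** Then $q_n\to q^*$. By the Cauchy–Schwarz inequality, we may replace $q_n$ by $q^*$ in (3.12). The claim follows from (3.13) by telescoping, because $\|\Delta_{N+1}\|=O(\sqrt N)$.

**Case 2: $\alpha_n>0$ and $\gamma=0$.** Summation by parts gives

$$\sum_{n=1}^N\langle\Delta_n-\Delta_{n+1},q_n\rangle=O(\sqrt N)+\sum_{n=1}^N\langle\Delta_{n+1},q_{n+1}-q_n\rangle.$$

Since $\alpha_n/\alpha_{n+1}=1+\gamma_n\alpha_n\to1$, Lemmas 3.2(ii) and 3.3 bound the absolute value of the last sum by

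$$\Big(\sum_{n\le N}\alpha_n\|\Delta_{n+1}\|^2\Big)^{1/2}\Big(\sum_{n\le N}\alpha_n^{-1}\|q_{n+1}-q_n\|^2\Big)^{1/2}=o(N).$$

Together with (3.13), this proves (3.12).

Finally, (3.10) and (3.12) give

$$[u]_N^2=[q]_N^2+[\omega]_N^2+o(1)\le[q]_N^2+\chi'^2[u]_N^2+o(1).$$

Apply Lemma 3.2(iv) and let $\chi'\downarrow\chi$. $\square$

We now show that $\Phi$ cannot be lowered. The example starts the algorithm at an index $n_0$. This deletes finitely many terms of the control sequences and changes neither (D1), (D2) nor $\Phi$.

**Theorem 3.2.** *Let $\theta\in(0,1)$, $\kappa\in[0,1)$ and $\epsilon>0$. Let $\{\alpha_n\}$ and $\{\beta_n\}$ satisfy (D1) and (D2), with $\kappa=0$ if $\alpha_n\equiv0$. Then there exist on $\mathbb R^3$ a monotone Lipschitz operator $A$ and a skew-symmetric linear operator $B$ with $\rho=1$, a linear mapping $f$ of norm $\kappa$, an index $n_0$ and a point $x_{n_0}$ such that the following holds. Algorithm 3.1, started at index $n_0$ with $\lambda_{n_0}=1$ and $\mu_n\equiv0$, satisfies*

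$$\lim_{n\to\infty}\|u_n\|=\lim_{n\to\infty}\|(A+B)w_n\|>\Phi-\epsilon.$$

*Proof.* Write $x=(t,s,\zeta)$ and $\hat x:=(s,\zeta)$. The coordinate $t$ will escape to infinity, while $\hat x_n$ approaches a cycle of period two.

*Step 1: the parameters.* Put $D:=(1-\theta^2)^{-1}$ and $m:=\bar\kappa/\sqrt{1-\bar\kappa^2}$. Then $\Phi^2=(1+m^2)/(1-\chi^2)$, so we can choose $\sigma>0$ with

$$\sigma^2<\frac{\chi^2(1+m^2)}{1-\chi^2},\qquad\sqrt{1+m^2+\sigma^2}>\Phi-\epsilon. \tag{3.14}$$

Let $u^\pm:=(1,m,\pm\sigma)$ and $d^\pm:=(D,b,\pm\eta)$. We claim that $b>0$ and $\eta\in(0,\delta\sigma/2)$ can be chosen so that

$$\|d^\pm-u^\pm\|<\theta\|d^\pm\|,\qquad\langle d^\pm-u^\pm,d^\pm\rangle>0. \tag{3.15}$$

By continuity, it suffices to check (3.15) at $b=Dm$ and $\eta=\delta\sigma/2$. By (2.2), the first inequality then reads $(D-\delta/2)\sigma<\theta D\|u^\pm\|$, that is, $\sigma<\chi\|u^\pm\|$. This holds by (3.14). The inner product equals

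$$D(D-1)(1+m^2)-\frac\delta2\Big(1-\frac\delta2\Big)\sigma^2\ge\frac{\theta^2(1+m^2)}{(1-\theta^2)^2}-\frac{\sigma^2}4.$$

It is positive by (3.14), since $\chi\le2\theta/(1+\theta^2)$ implies $\chi^2/(1-\chi^2)\le4\theta^2/(1-\theta^2)^2$.

*Step 2: the operators.* Put

$$c:=(D-1)/b,\qquad P^\pm:=(b,\pm\delta\sigma/2),\qquad Q^\pm:=P^\pm-(b,\pm\eta).$$

For a small $\tau>0$, define $\varphi$ on five subsets of $\mathbb R^2$ by $\varphi(0)=0$ and

$$\varphi(X)=\begin{cases}(b+cD,\pm\eta),&\|X-P^\pm\|\le\tau,\\ (m,\pm\sigma)+X-Q^\pm,&\|X-Q^\pm\|\le\tau.\end{cases}$$

The product $\langle\varphi(X)-\varphi(X'),X-X'\rangle$ is positive for any two distinct points among $0,P^\pm,Q^\pm$:

- For $(P^\pm,Q^\pm)$ it equals $b(b-m)+D(D-1)+\eta(\eta-\sigma)=\langle d^\pm-u^\pm,d^\pm\rangle$.
- For $(P^\pm,Q^\mp)$ the negative term $\eta(\eta-\sigma)$ is replaced by the positive term $(\eta+\sigma)(\delta\sigma-\eta)$.
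- For $(P^+,P^-)$ and $(Q^+,Q^-)$ it equals $2\eta\delta\sigma$ and $2\sigma(\delta\sigma-2\eta)$, respectively.
- For $(P^\pm,0)$ and $(Q^\pm,0)$ it equals $b(b+cD)+\eta\delta\sigma/2$ and $\sigma(\delta\sigma/2-\eta)$, respectively.

Hence, for small $\tau$, the five sets are disjoint and the product has a positive lower bound for points in different sets. Also, $\varphi$ is bounded, and it is $1$-ism on each set. Thus $\varphi$ is $\ell$-ism on their union for some $\ell>0$. Extend it to $\mathbb R^2$ by Lemma 2.2. In choosing $\tau$, we also require $\|d^\pm-u^\pm\|+\tau\le\theta\|d^\pm\|$.

Define

$$Mx:=(1,\varphi(\hat x)),\qquad Sx:=c(s,-t,0),\qquad A:=M+S,\qquad B:=-S.$$

Then (A1) and (A2) hold, $A+B=M$, and $\rho=1$. Let

$$f(x):=(\kappa_1t,-\kappa_2t,0),\qquad\kappa_1:=\kappa\bar\kappa,\quad\kappa_2:=\kappa\sqrt{1-\bar\kappa^2}.$$

This mapping has norm $\kappa$.

*Step 3: one iteration.* Suppose that $\lambda_n=1$ and $\hat x_n=P^\pm+Z_n$ with $\|Z_n\|\le\tau$. The equation defining $w_n$ is

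$$(I-S)(x_n-w_n)=Mx_n=(1,b+cD,\pm\eta).$$

Its unique solution is $x_n-w_n=d^\pm$. Therefore $\hat w_n=Q^\pm+Z_n$ and

$$u_n=Mw_n=u^\pm+(0,Z_n). \tag{3.16}$$

Moreover, $\|Ax_n-Aw_n\|=\|d^\pm-u_n\|\le\theta\|d^\pm\|$, so $\lambda_{n+1}=1$. By (3.1),

$$t_{n+1}=\big(1-(1-\kappa_1)\alpha_n\big)t_n-\delta_n, \tag{3.17}$$

and $\hat x_{n+1}=P^\mp+Z_{n+1}$, where $Z_{n+1}=\beta_nZ_n+W_n^\pm$ and

$$W_n^\pm:=-\alpha_nP^\pm-(\kappa_2\alpha_nt_n+\delta m,\,0)-(\delta_n-\delta)(m,\pm\sigma).$$

*Step 4: the orbit.* Define $\{t_n\}$ by (3.17) and $t_1=0$. If $\alpha_n>0$, then $T_n:=\alpha_nt_n$ satisfies

$$T_{n+1}=T_n-\alpha_{n+1}\big((1+\gamma_n-\kappa_1)T_n+\delta_n\big).$$

Lemma 2.3, applied to $T_n$ and $-T_n$, gives $T_n\to-\delta/(1+\gamma-\kappa_1)$. Since $1+\gamma-\kappa_1=(1+\gamma)(1-\bar\kappa^2)$, we get $\kappa_2T_n\to-\delta m$. Thus $W_n^\pm\to0$. This also holds when $\alpha_n\equiv0$, since then $m=0$.

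Choose $n_0$ with $\|W_n^\pm\|\le(1-\beta_n)\tau$ for all $n\ge n_0$, and put $x_{n_0}:=(t_{n_0},P^+)$. By induction, Step 3 applies for every $n\ge n_0$. Since $\beta<1$, we have $Z_n\to0$. The conclusion follows from (3.14) and (3.16). $\square$

**Remark 3.1.** For $\alpha_n\equiv\beta_n\equiv0$ and $\mu_n\equiv0$, Algorithm 3.1 is the self-adaptive Tseng method, and the exact constant is

$$\Phi=\frac{1+\theta^2}{1-\theta^2}.$$

In this case the orbit of Theorem 3.2 is also an orbit of Tseng's line search method [17], with tolerance $\theta$, trial step $1$ and no auxiliary projection. Indeed, the first trial is always accepted.

**Remark 3.2.** The example exploits the fact that the step size rule tests $A$ only at the pairs $(z_n,w_n)$. We do not claim that $\Phi$ remains optimal under the additional restriction $\lambda_1\nu\le\theta$. Theorem 4.1 shows that the optimal constant still exceeds one under that restriction.

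## 4. Applications

### 4.1. Variational inequality problem

Let $C$ be nonempty, closed and convex, and let $B=N_C$ be its normal cone operator. Then (1.1) is a variational inequality and $w_n=P_C(z_n-\lambda_nAz_n)$. In the next result, one problem serves for all small step sizes.

**Theorem 4.1.** *There exist a hyperplane $C\subset\mathbb R^4$, a monotone $6$-Lipschitz operator $A$ on $\mathbb R^4$, and a two-dimensional subspace $\Sigma$ such that $\rho=1$ for $B=N_C$ and the following holds. Run Algorithm 3.1 with $f=0$, $\mu_n\equiv0$, $\alpha_n\to0$, $\inf_n\delta_n>0$, any $\theta\in(0,1)$, any $\lambda_1\in(0,1/30]$ and any $x_1\notin\Sigma$. Then, with $\lambda=\lim\lambda_n>0$,*

$$\|u_n\|^2\ge\operatorname{dist}\big(0,(A+N_C)w_n\big)^2\ge1+\frac{\lambda^8}{900}\qquad\text{for all large }n.$$

*Proof.* *Step 1: the problem.* Identify $\mathbb R^4$ with $\mathbb R\times\mathbb R\times\mathbb C$ and write $x=(t,s,\zeta)$. Define

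$$\varphi(s,\zeta):=\big(s,(1-2i)\zeta\big)\quad\text{if }|\zeta|\le s^2/3,\qquad\varphi(0,\zeta):=0\quad\text{if }|\zeta|\le1.$$

This mapping is $\frac15$-ism on each of the two sets. For $(s,\zeta)$ in the first and $(0,\zeta')$ in the second,

$$\langle\varphi(s,\zeta),(s,\zeta-\zeta')\rangle\ge s^2+|\zeta|^2-\sqrt5\,|\zeta|\ge\frac{s^2}5+|\zeta|^2=\frac15\|\varphi(s,\zeta)\|^2.$$

By Lemma 2.2, $\varphi=(\varphi_1,\varphi_2)$ extends to a monotone $5$-Lipschitz mapping of $\mathbb R\times\mathbb C$. Since $\varphi(s,0)=(s,0)$, we have

$$\|\varphi(s,\zeta)-(s,0)\|\le5|\zeta|. \tag{4.1}$$

Put $C:=\{s=0\}$, $\Sigma:=\{\zeta=0\}$ and

$$Ax:=\big(1-s,\ t+\varphi_1(s,\zeta),\ i\zeta+\varphi_2(s,\zeta)\big).$$

This operator is the sum of a constant, a skew-symmetric isometry and $(0,\varphi)$. So it is monotone and $6$-Lipschitz. With $\psi(\zeta):=i\zeta+\varphi_2(0,\zeta)$,

$$\operatorname{dist}\big(0,(A+N_C)(t,0,\zeta)\big)^2=1+|\psi(\zeta)|^2. \tag{4.2}$$

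In particular, $\rho=1$.

The mapping $\psi$ is monotone and equals $i\zeta$ on the unit disc. For $|\zeta|>1$ and $e:=-i\zeta/|\zeta|$, we have $\langle\psi(\zeta),\zeta-e\rangle\ge\langle ie,\zeta-e\rangle=|\zeta|$ and $|\zeta-e|\le\sqrt2|\zeta|$. Hence, for all $\zeta$,

$$|\psi(\zeta)|\ge\min\{|\zeta|,1/\sqrt2\}. \tag{4.3}$$

*Step 2: the recursion.* Write $x_n=(t_n,s_n,\zeta_n)$. Direct computation gives

$$w_n=\big(t_n-\lambda_n(1-s_n),\,0,\,\zeta_n'\big),\qquad\zeta_n':=\zeta_n-\lambda_n\big(i\zeta_n+\varphi_2(s_n,\zeta_n)\big),$$

and

$$\begin{aligned}
s_{n+1}&=\beta_ns_n+\delta_n\Big(\lambda_n^2(1-s_n)+\lambda_n\big(\varphi_1(s_n,\zeta_n)-\varphi_1(0,\zeta_n')\big)\Big),\\
\zeta_{n+1}&=(1-\alpha_n)\zeta_n-\delta_n\lambda_n\psi(\zeta_n').
\end{aligned}$$

By (4.1) and $\lambda_n\le1/30$,

$$\tfrac45|\zeta_n|\le|\zeta_n'|\le\tfrac65|\zeta_n|,\qquad|\zeta_{n+1}|\ge\big(\beta_n+\tfrac34\delta_n\big)|\zeta_n|. \tag{4.4}$$

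In particular, $\zeta_n\ne0$ for all $n$.

Let $s_*:=\lambda^2/(1-\lambda+\lambda^2)\in[\lambda^2,1)$, the fixed point of $s\mapsto\lambda^2(1-s)+\lambda s$. By (4.1) and (4.4), $\varphi_1(s_n,\zeta_n)-\varphi_1(0,\zeta'_n)$ differs from $s_n$ by at most $11|\zeta_n|$. Since $\alpha_n\to0$ and $\lambda_n\to\lambda$, it follows that

$$|s_{n+1}-s_*|\le\big(\beta_n+\tfrac14\delta_n\big)|s_n-s_*|+\tfrac12\delta_n|\zeta_n|+o(1).$$

Subtracting the last inequality of (4.4), we see that $a_n:=|s_n-s_*|-|\zeta_n|$ satisfies

$$a_{n+1}\le\big(\beta_n+\tfrac14\delta_n\big)a_n+o(1).$$

The coefficient is positive and at most $1-\frac34\inf_j\delta_j<1$. Hence $\limsup a_n\le0$.

*Step 3: $\zeta_n$ is repelled from zero.* Put $\epsilon_0:=s_*^2/12$, and let $n$ be large. If $|\zeta_n|\le\epsilon_0$, then Step 2 gives $s_n\ge s_*/2$. So $|\zeta_n|\le s_n^2/3$ and $|\zeta_n'|\le1$. The prescribed values of $\varphi$ now give $\zeta_n'=(1-\lambda_n+i\lambda_n)\zeta_n$ and

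$$\zeta_{n+1}=\big(1-\alpha_n+\delta_n\lambda_n^2-i\delta_n\lambda_n(1-\lambda_n)\big)\zeta_n.$$

For large $n$, this multiplier has modulus at least $1+\frac12\lambda^2\inf_j\delta_j$. If instead $|\zeta_n|>\epsilon_0$, then (4.4) gives $|\zeta_{n+1}|\ge\epsilon_0/2$.

Since $\zeta_n\neq0$, its modulus exceeds $\epsilon_0$ at some large index and never again falls below $\epsilon_0/2$. From then on, $|\zeta_n'|\ge s_*^2/30\ge\lambda^4/30$. The conclusion follows from (4.2) and (4.3). $\square$

**Remark 4.1.** For $\alpha_n\equiv\beta_n\equiv0$ and $\theta\ge1/5$, the step size is constant, so Theorem 4.1 covers the classical Tseng method. The differences $x_n-x_{n+1}=\lambda u_n$ then have no limit. Indeed, by (3.13) and $q_n\to v$, the only possible limit is $\lambda v$, and Theorem 4.1 excludes it. Thus the conclusion of the Baillon–Bruck–Reich theorem fails for Tseng's mapping, however small the step.

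### 4.2. Convex minimization and split feasibility problems

**Theorem 4.2.** *Let $C\subset H$ be nonempty, closed and convex. Let $g:H\to\mathbb R$ be convex with Lipschitz gradient and bounded below on $C$. Apply Algorithm 3.1 with $A=\nabla g$ and $B=N_C$ under (A3) and (D1)–(D3). Then $[u]_N\to0$, whether or not $g$ attains its infimum on $C$.*

*Proof.* For $\epsilon\in(0,1]$, let $x_\epsilon$ minimize $g+\frac\epsilon2\|\cdot\|^2$ on $C$. Then $-\epsilon x_\epsilon\in(\nabla g+N_C)x_\epsilon$. Comparison with any one point of $C$ shows that $\epsilon\|x_\epsilon\|^2$ is bounded. So $\epsilon x_\epsilon\to0$ and $\rho=0$. Apply Theorem 3.1(a). $\square$

In particular, take $g(x)=\frac12\operatorname{dist}(Lx,Q)^2$, where $L$ is bounded and linear and $Q$ is nonempty, closed and convex. Under the same conditions, the split feasibility algorithm of [14] has vanishing mean square residual even if $C\cap L^{-1}Q=\emptyset$.

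## 5. Numerical values

The experiments of [14] use $\alpha_n=1/(n+10)$, a linear contraction of norm $1/2$, and constant $\beta_n$. Thus $\gamma=1$ and $\bar\kappa=1/4$. Table 1 evaluates (1.2) for the values of $\beta$ and $\theta$ used there. The entries are worst-case constants, not measurements on a test problem.

**Table 1.** The constant $\Phi$, rounded to two decimals.

| | $\beta=0.9$ | $\beta=0.5$ | $\beta=0.1$ | $\beta=0$ |
|---|---|---|---|---|
| $\theta=0.1$ | 1.04 | 1.04 | 1.05 | 1.05 |
| $\theta=0.5$ | 1.21 | 1.31 | 1.57 | 1.72 |
| $\theta=0.9$ | 2.47 | 3.15 | 5.82 | 9.84 |

By (1.2), $\Phi$ is strictly decreasing in $\beta$. So the term $\beta_nx_n$, which distinguishes the method of [14] from that of [7], strictly improves the worst-case residual on inconsistent problems. On the other hand, $\Phi\to\infty$ as $\theta\uparrow1$. The large values of $\theta$ favoured by the experiments of [14] therefore carry a cost when solvability is in doubt.

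## 6. Conclusions

Under (D1)–(D3), the mean square residual of Algorithm 3.1 tends to zero exactly when $0$ lies in the closure of the range of $A+B$. When $f$ is affine or $\gamma=0$, the exact worst-case ratio of the limiting root mean square residual to the best possible residual is the constant $\Phi$ of (1.2). Unlike averaged iterations, Tseng's method can stay away from the best residual for every small step size and almost every initial point.

Three questions remain open: the best constant for nonaffine $f$ with $\gamma>0$, the best constant when $\lambda_1\nu\le\theta$, and whether $\limsup\|u_n\|$ is bounded by a multiple of $\rho$.
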